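\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\Sp{{\mathbb S}}
\def\z{{\mathbf z}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\bu{{\mathbf u}}
\def\ba{{\mathbf a}}
\def\bb{{\mathbf b}}
\def\bc{{\mathbf c}}
\def\ii{{\mathbf i}}
\def\al{{\boldsymbol\alpha}}
\def\be{{\boldsymbol\beta}}
\def\ga{{\boldsymbol\gamma}}
\def\bxi{{\boldsymbol\xi}}
\def\eps{\varepsilon}
\def\ktot{\kappa_{\rm tot}}

\title{Block size bounds for the real moment-HSOS hierarchy with partial
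conjugation symmetry on the sphere and the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the positive semidefinite block of size
$N=\binom{n+r}{r}$ in the order-$r$ real moment-HSOS relaxation of Wang and
Magron can be reduced, also when the subsets in a partition of the $n$ variables
may be conjugated separately. We allow every valid semidefinite formulation, with
any finite number of blocks, that certifies all polynomials certified by the
symmetry-adapted relaxation of order $r$. On the sphere, a block of size $N$ is
necessary as soon as one subset contains two variables. In particular, the size
obtained by Wang and Magron is optimal there for all $n\ge2$ and $r\ge1$. If every
variable is conjugated separately, the largest block has size at least $N/2$, and
at least $(1-12n^2/r)N$ when $n\ge7$. The torus behaves differently. If every
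variable is conjugated separately and $r\ge n$, then $2^n$ blocks of size at most
$\sqrt{8n}\,(7/9)^nN$ suffice. If a fixed number $j$ of variables are conjugated
separately and the others jointly, the optimal size of the largest block is
$((3/4)^j+o(1))N$ when $n$ is large and $r$ is large in terms of $n$. On both sets
and for every partition, the least possible sum of the block sizes is $N$.
\end{abstract}

\section{Introduction}
Consider the complex polynomial optimization problem
\begin{equation}\label{cpop}
f_{\min}\coloneqq\inf\,\{f(\z,\overline\z):\z\in X\},\tag{CPOP}
\end{equation}
where $f$ is a real-valued polynomial in $\z=(z_1,\ldots,z_n)$ and $\overline\z$,
and $X$ is the sphere or the torus:
\[
\Sp\coloneqq\{\z\in\C^n:|z_1|^2+\cdots+|z_n|^2=1\},\qquad
\T^n\coloneqq\{\z\in\C^n:|z_1|=\cdots=|z_n|=1\}.
\]
In applications these sets express a fixed total power and unit-modulus signals,
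respectively.

Lower bounds on $f_{\min}$ can be computed by the complex
moment-Hermitian-sum-of-squares (moment-HSOS) hierarchy of Josz and Molzahn
\cite{JM}, an analogue of Lasserre's hierarchy \cite{Las}. Its cost depends
heavily on the size of the positive semidefinite (PSD) blocks, which one tries to
lower through sparsity \cite{WMsparse} or symmetry \cite{GP,Riener}. Wang and
Magron \cite{WM} showed that for data invariant under $\z\mapsto\overline\z$, the
Hermitian block of order $r$ can be replaced by a real block of size
$N\coloneqq\binom{n+r}{r}$ without changing the bound. This is half the size given
by the usual conversion to real matrices. They suggested extending the
construction to data invariant under conjugation of subsets of the variables. One
may then ask whether $N$ is optimal, and what each further conjugation saves.

For real polynomial optimization, the optimal block size is known. Extending work
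of Fawzi \cite{Fawzi19}, Averkov \cite{Averkov} proved that the standard
sum-of-squares formulation is optimal on sets with nonempty interior; see also
\cite{Saunderson,Sch21}. His method counts how many zeros can be prescribed, and
to our knowledge it gives the best bounds previously available for our problem. A
nonreal zero imposes two conditions on a polynomial with real coefficients, so
prescribing nonreal zeros leads to about $N/2$, and to less when there are more
conjugations. Prescribing real zeros on the sphere leads to
$N-\binom{n+r-2}{n}$, which is $o(N)$ for fixed $n$.

In this paper, we write down the hierarchy adapted to partial conjugations and
bound the block sizes of all formulations that certify at least the same
polynomials (Definition~\ref{def:kappa}). On the sphere, the size $N$ is {\bf
exactly optimal} whenever two variables are conjugated jointly
(Theorem~\ref{thm:sphere}). If all variables are conjugated separately, it is
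still asymptotically optimal as $r\to\infty$ for each $n\ge7$
(Theorem~\ref{thm:sphere2}). On the torus, the same symmetry makes the largest
block {\bf exponentially smaller} for $r\ge n$, at the price of using $2^n$ blocks
(Theorem~\ref{thm:torus}). For a fixed number of separately conjugated variables,
each of them saves a factor of {\bf exactly $3/4$} on the torus, in the limit where
first $r$ and then $n$ grows (Theorem~\ref{thm:34}). Table~\ref{tab} collects
these results.

The lower bounds start from the factorization theorem of Gouveia, Parrilo and
Thomas \cite{GPT}, in the semialgebraic form used by Scheiderer and Fawzi
\cite{Sch21,Fawzi21}. The idea of expanding such a factorization locally comes
from their proofs that certain convex sets have no semidefinite formulation at all
\cite{Sch18,Fawzi21}. We use it quantitatively, in two ways. The first is to
rescale along a curve of nonreal points on which all real polynomials of degree at
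most $r$ are asymptotically real. The second is to differentiate the factorization
with respect to the polynomial, along a zero set of positive dimension.

\section{Notation and preliminaries}
Throughout, $n,r\ge1$, $[n]\coloneqq\{1,\ldots,n\}$ and $\ii^2=-1$. Let $\N^n_r$ be
the set of $\al\in\N^n$ with $|\al|\coloneqq\sum_i\alpha_i\le r$. Let $\R_r[\z]$ be
the real span of the monomials $\z^\al$, $\al\in\N^n_r$; its dimension is $N$. Let
$\R_r[\z,\overline\z]^{\rm c}$ be the space of polynomials
$\sum_{\be,\ga\in\N^n_r}f_{\be,\ga}\z^\be\overline\z^\ga$ with
$f_{\be,\ga}=f_{\ga,\be}\in\R$. We write $x_+\coloneqq\max\{x,0\}$.

We use three standard facts from real algebraic geometry \cite{BCR}. A
semialgebraic family of nonempty sets has a semialgebraic selection. A
semialgebraic map on $\R^N$ is differentiable on a dense open set. A semialgebraic
function of $t>0$ is, for small $t$, either zero or of the form $ct^a(1+o(1))$ with
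$c\ne0$ and $a$ rational. We also use Descartes' rule: a nontrivial real linear
combination of $k$ distinct real powers of $t$ has at most $k-1$ positive zeros.

\subsection{The real moment-HSOS hierarchy}
Describe $\Sp$ by the single polynomial $h_1=1-\sum_i|z_i|^2$, and $\T^n$ by the
polynomials $h_i=1-|z_i|^2$, $i\in[n]$. Set
\[
Q_r\coloneqq\Big\{\sum_\nu|p_\nu|^2+\sum_i\tau_ih_i:\
p_\nu\in\R_r[\z],\ \tau_i\in\R_{r-1}[\z,\overline\z]^{\rm c}\Big\}.
\]
For $f\in\R_r[\z,\overline\z]^{\rm c}$, the real HSOS relaxation of order $r$ is
\[
\hat\eta_r\coloneqq\sup\,\{\gamma:f-\gamma\in Q_r\}.
\]
It has one real PSD block of size $N$, namely the Gram matrix of
$\sum_\nu|p_\nu|^2$. By \cite[Theorem~3.3]{WM}, its value equals that of the
complex relaxation.

\section{The hierarchy with partial conjugation symmetry}
Fix a partition of $[n]$ into nonempty subsets $I_1,\ldots,I_\ell$. For each subset
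consider the map of $\C^n$ that conjugates exactly the coordinates in it, and let
$G$ be the group of order $2^\ell$ generated by these maps. It preserves $X$ and
contains $\z\mapsto\overline\z$. Put
\[
\mathcal R(f)\coloneqq\frac1{|G|}\sum_{g\in G}f\circ g,\qquad
V_r\coloneqq\mathcal R(\R_r[\z,\overline\z]^{\rm c}),\qquad
Q_r^G\coloneqq\mathcal R(Q_r).
\]
For $f\in V_r$, the \emph{symmetry-adapted relaxation} of order $r$ is
\[
\hat\eta_r^G\coloneqq\sup\,\{\gamma:f-\gamma\in Q_r^G\}.
\]
It again has one real PSD block of size $N$. On the moment side, it requires that
the pseudo-moment $y_{\be,\ga}$ be unchanged when the entries of $\be$ and $\ga$
indexed by a subset of the partition are exchanged. For $\ell=1$ we recover the
relaxation of \cite{WM}. For $\ell\ge2$, using the symmetry can change the bound.

\begin{proposition}\label{prop:stronger}
If $f\in\R_r[\z,\overline\z]^{\rm c}$ is $G$-invariant, then
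$\hat\eta_r\le\hat\eta^G_r\le f_{\min}$. For $X=\Sp$, $n=\ell=2$ and
$f=-(z_1+\overline z_1)(z_2+\overline z_2)$, one has $\hat\eta_1^G=f_{\min}=-2$,
whereas $\hat\eta_r<-2$ for every $r\ge2$.
\end{proposition}
\begin{proof}
The first inequality follows by applying $\mathcal R$ to a certificate. The second
holds because the members of $Q_r^G$ are nonnegative on $X$.

In the example, $f+2=\mathcal R(2|z_1-z_2|^2+2h_1)$. For $|\zeta|=1$, the curve
\[
\z(t)=\tfrac1{\sqrt2}(\cos t+\zeta\sin t,\ \cos t-\zeta\sin t)
\]
lies in $\Sp$, and along it $f+2=2(1+(\operatorname{Re}\zeta)^2)\sin^2t$. Hence
$\hat\eta_1^G=f_{\min}=-2$. Suppose that $\hat\eta_r=-2$. The monomials $\z^\al$ are
orthogonal in $L^2(\Sp)$, so integration bounds the Gram matrices of a maximizing
sequence. In the limit, $f+2=\sum_\nu|p_\nu|^2$ on $\Sp$ with $p_\nu\in\R_r[\z]$.
Each $p_\nu$ is holomorphic and vanishes at $\z(0)$. The coefficient of $t^2$ in
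$\sum_\nu|p_\nu(\z(t))|^2$ is therefore independent of $\zeta$, a contradiction.
\end{proof}

The related objective $|\overline z_1-z_2|^2$ appears in
\cite[Example~3.4]{Wang}, where the relaxation is strengthened by additional PSD
blocks. We now make the question of block sizes precise.

\begin{definition}\label{def:kappa}
A convex cone $C\subseteq V_r$ is \emph{admissible} if it contains $Q_r^G$ and all
its members are nonnegative on $X$. A \emph{formulation} of $C$ with block sizes
$k_1,\ldots,k_s$ is a description
\[
C=\{f:\text{there is }v\text{ with }(f,v)\in\mathcal L\text{ and }
\mathcal A_i(f,v)\succeq0\text{ for }i\in[s]\},
\]
where $v$ is a finite vector of real variables, $\mathcal L$ is an affine space, and
$\mathcal A_i$ is an affine map into the real symmetric matrices of size $k_i$. Over
all formulations of all admissible cones, let $\kappa$ be the least value of
$\max_ik_i$, and let $\ktot$ be the least value of $\sum_ik_i$.
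\end{definition}

Thus $\kappa$ is the least semidefinite extension degree \cite{Averkov} of an
admissible cone. Every admissible cone gives a bound
$\sup\{\gamma:f-\gamma\in C\}$ between $\hat\eta^G_r$ and $f_{\min}$. Taking
$C=Q_r^G$ shows that $\kappa\le\ktot\le N$.

\begin{table}[htbp]
\caption{The optimal size $\kappa$ of the largest block. Limits are for fixed $j$,
with $r\to\infty$ and then $n\to\infty$, in the sense of Theorem~\ref{thm:34}. In
all cases $\ktot=N$.}\label{tab}
\renewcommand\arraystretch{1.3}
\centering\small
\begin{tabular}{c|c|c}
partition&sphere&torus\\\hline
one subset, $n\ge2$&$\kappa=N$&$\kappa/N\to1$\\\hline
$j$ singletons, one larger subset&$\kappa=N$&$\kappa/N\to(3/4)^j$\\\hline
$n$ singletons&$\kappa\ge N/2$&$\kappa\ge2^{-n}N$\\
&$\kappa\ge(1-12n^2/r)N$ if $n\ge7$&$\kappa\le\sqrt{8n}\,(7/9)^nN$ if $r\ge n$
\end{tabular}
\end{table}

\begin{remark}\label{rem:scope}
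Our lower bounds concern formulations that serve all objectives in $V_r$. For
$\ell=1$ this space is $\R_r[\z,\overline\z]^{\rm c}$, as in the random quadratic
and quartic problems of \cite[Section~5]{WM}. For $\ell\ge2$ it contains the
$G$-invariant members of $\R_r[\z,\overline\z]^{\rm c}$ and also some polynomials of
higher degree in $\z$. We claim nothing about formulations designed for a smaller
family of objectives.
\end{remark}

\section{Two obstructions to small blocks}
For $p\in\R_r[\z]$, let $F_p\coloneqq\mathcal R(|p|^2)\in Q_r^G$. We first record
the form of the factorization theorem \cite{GPT} that we need; compare
\cite[Remark~2.12]{Sch21}.

\begin{lemma}\label{lem:fact}
Suppose that an admissible cone has a formulation with block sizes
$k_1,\ldots,k_s$. Then there are block diagonal PSD matrices $A(p)$ and $B(\z)$ with
these block sizes, depending semialgebraically on $p\in\R_r[\z]$ and $\z\in X$, such
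that $F_p(\z)=\operatorname{tr}(A(p)B(\z))$. In particular, there are finitely many
semialgebraic maps $\ba_\nu:\R_r[\z]\to\R^\kappa$ and $\bb_\nu:X\to\R^\kappa$ with
\begin{equation}\label{eq:fact}
F_p(\z)=\sum_\nu\big(\ba_\nu(p)^\intercal\bb_\nu(\z)\big)^2.
\end{equation}
\end{lemma}
\begin{proof}
Replace $\mathcal L$ by the affine hull of the feasible pairs $(f,v)$, and compress
each $\mathcal A_i$ to its range at a relative interior point of the feasible set.
This leaves the feasible set unchanged and makes it strictly feasible. For
$\z\in X$, the minimum of $f(\z,\overline\z)$ over this set is $0$. Semidefinite
duality gives matrices $B_i(\z)\succeq0$ with
$f(\z,\overline\z)=\sum_i\operatorname{tr}(\mathcal A_i(f,v)B_i(\z))$ on
$\mathcal L$. For each $p$, choose a feasible pair $(F_p,v)$ and put
$A_i(p)=\mathcal A_i(F_p,v)$. Both choices can be made semialgebraically. Padding
with zeros gives the first claim. For the second, take an optimal formulation and
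write $\operatorname{tr}(A_iB_i)$ as the sum of the squared entries of
$A_i^{1/2}B_i^{1/2}$.
\end{proof}

The first obstruction uses a single curve. Part (i) is a version of the known
bound by chains of faces; see \cite{FGPST}. Part (ii) reduces the problem to sums
of squares of sparse univariate polynomials, which are studied in \cite{AS}.

\begin{proposition}\label{prop:curve}
Let $\z(t)$, $0<t<t_0$, be a semialgebraic curve in $X$. Let
$q_1,\ldots,q_D\in\R_r[\z]$ and let $a_1>\cdots>a_D$ be real numbers.
\begin{enumerate}
\item[\rm(i)] If each $t^{-2a_i}F_{q_i}(\z(t))$ has a finite positive limit as
$t\to0$, then $\ktot\ge D$.
\item[\rm(ii)] If each $t^{-a_i}q_i(g\z(t))$ has a finite nonzero real limit as
$t\to0$ that does not depend on $g\in G$, then $\kappa\ge D$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $A$ and $B$ of size $\ktot$ from Lemma~\ref{lem:fact}. Suppose that the
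range of $A(q_i)$ lies in that of $\sum_{l<i}A(q_l)$. Then
$A(q_i)\preceq c\sum_{l<i}A(q_l)$ for some $c>0$, and so
$F_{q_i}\le c\sum_{l<i}F_{q_l}$ on $X$. This is false at $\z(t)$ for small $t$.
Hence the rank of $\sum_{l\le i}A(q_l)$ increases at each of the $D$ steps.

(ii) Scale the $q_i$ so that all limits equal $1$. Choose a nonzero real vector
$(c_1,\ldots,c_D)$ such that $P(t)\coloneqq\sum_ic_it^{a_i}$ has $D-1$ distinct
zeros in $[1,2]$. Put $p_\eps\coloneqq\sum_ic_i\eps^{-a_i}q_i$. Then
\begin{equation}\label{eq:limit}
F_{p_\eps}(\z(\eps t))\to P(t)^2\quad\text{uniformly on }[1,2]\text{ as }\eps\to0.
\end{equation}
For each $\nu$ in \eqref{eq:fact}, the entries of $\bb_\nu(\z(t))$ span a space of
dimension at most $\kappa$ of germs of semialgebraic functions at $0^+$. By Gaussian
elimination, it has a basis $w_{\nu l}(t)=t^{e_{\nu l}}(1+o(1))$ whose exponents are
distinct. For small $\eps$ and $t\in[1,2]$, we can therefore write
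\[
\ba_\nu(p_\eps)^\intercal\bb_\nu(\z(\eps t))
=\sum_lc_{\nu l}(\eps)\,\eps^{-e_{\nu l}}w_{\nu l}(\eps t).
\]
The left side is uniformly bounded, by \eqref{eq:fact} and \eqref{eq:limit}. For
fixed $\nu$, the functions $\eps^{-e_{\nu l}}w_{\nu l}(\eps t)$ converge uniformly
to the linearly independent functions $t^{e_{\nu l}}$. So the coefficients
$c_{\nu l}(\eps)$ are bounded. Passing to a subsequence gives
$P^2=\sum_\nu P_\nu^2$ on $[1,2]$, where each $P_\nu$ is a linear combination of at
most $\kappa$ powers of $t$. Some $P_\nu$ is nonzero, and it vanishes at the $D-1$
zeros of $P$. Descartes' rule gives $\kappa\ge D$.
\end{proof}

The second obstruction turns a formulation with small blocks into a linear
relation among the values $q(g\z)$, valid for all $q$ in a large subspace. Note
that $\overline{q(\z)}=q(\overline\z)$ for $q\in\R_r[\z]$.

\begin{proposition}\label{prop:linear}
Let $X'\subseteq X$ be a real analytic submanifold, let $g_1,\ldots,g_h\in G$, and
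put $\Phi_\z q\coloneqq(q(g_1\z),\ldots,q(g_h\z))\in\C^h$. Assume that
$F_q(\z)=\|\Phi_\z q\|^2/h$ for all $q\in\R_r[\z]$ and $\z\in X'$. Let
$p_0\in\R_r[\z]$ be such that the map $X'\to\C^h$, $\z\mapsto\Phi_\z p_0$, vanishes
at $\z_0$ and is a submersion there. Then there are a neighborhood $Z$ of $\z_0$ in
the zero set of this map and a subspace $K\subseteq\R_r[\z]$ of codimension $\kappa$
such that, for every $\z\in Z$, the vectors $(\Phi_\z q,\overline{\Phi_\z q})$,
$q\in K$, do not span $\C^{2h}$.
\end{proposition}
\begin{proof}
By the implicit function theorem, there are an open ball $\Omega$ and a real
analytic map $\zeta(p,\omega)\in X'$, defined for $p$ near $p_0$ and
$\omega\in\Omega$, with $\Phi_{\zeta(p,\omega)}p=0$ and such that
$Z\coloneqq\zeta(p_0,\Omega)$ is a neighborhood of $\z_0$ in the zero set.

Take $p$ near $p_0$ at which all maps $\ba_\nu$ in \eqref{eq:fact} are
differentiable, and let $J_\nu:\R_r[\z]\to\R^\kappa$ be their derivatives at $p$. If
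$\Phi_\z p=0$, then all terms of \eqref{eq:fact} vanish at $(p,\z)$. Apply
\eqref{eq:fact} to $p+\eps q$, divide by $\eps^2$ and let $\eps\to0$. This gives
\begin{equation}\label{eq:linear}
\|\Phi_\z q\|^2/h=\sum_\nu\big(\bb_\nu(\z)^\intercal J_\nu q\big)^2
\qquad\text{for all }q\in\R_r[\z].
\end{equation}
The linear form $q\mapsto\bb_\nu(\z)^\intercal J_\nu q$ thus vanishes on
$\ker\Phi_\z+\ker J_\nu$. If $\Phi_\z(\ker J_\nu)=\C^h$, this sum is all of
$\R_r[\z]$, and the form is zero. This cannot happen for every $\nu$, since
\eqref{eq:linear} would then give $\Phi_\z=0$. So for some $\nu$, the restriction of
$\Phi_\z$ to $\ker J_\nu$ has real rank less than $2h$.

Let $\delta_\nu(\omega)$ be the sum of the squared minors of size $2h$ of this
restriction at $\z=\zeta(p,\omega)$, in fixed real bases. The functions $\delta_\nu$
are analytic on $\Omega$ and their product is zero. Hence one of them vanishes
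identically. Choose a subspace $K_p$ of the corresponding $\ker J_\nu$ that has
codimension $\kappa$ in $\R_r[\z]$.

Now let $p\to p_0$ through points of differentiability. Along a subsequence, $K_p$
converges in the Grassmannian to some $K$. By continuity of the minors,
$\Phi_\z(K)\ne\C^h$ for all $\z\in Z$. So for each such $\z$ there is
$\lambda\in\C^h\setminus\{0\}$ with
$\operatorname{Re}(\lambda^\intercal\Phi_\z q)=0$ for all $q\in K$, which proves the
claim.
\end{proof}

\section{Block sizes on the sphere}
The real points of $\Sp$ do not detect the multiples of
$w\coloneqq z_1^2+\cdots+z_n^2-1$. To detect them, we leave the real sphere in a
direction along which $w$ is real and nonzero.

\begin{theorem}\label{thm:sphere}
Let $X=\Sp$ and $n\ge2$. If some subset of the partition has at least two
elements, then $\kappa=N$. For every partition, $\ktot=N$ and
$\kappa\ge\max\{N/2,\,N-\binom{n+r-2}{n}\}$.
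\end{theorem}
\begin{proof}
Let $H_d$ be the space of polynomials in $\R_d[\z]$ of degree at most one in $z_1$.
Repeated division by $w$ gives
\[
\R_r[\z]=\bigoplus_{0\le m\le r/2}w^mH_{r-2m}.
\]
Define a curve $\bu(t)$ on the real sphere by $u_i=t^{(r+1)^{i-2}}$ for $i\ge2$ and
$u_1=(1-\sum_{i\ge2}u_i^2)^{1/2}$. Distinct monomials of degree at most $r$ in
$u_2,\ldots,u_n$ are distinct powers of $t$. Moreover, $u_1\notin\R(t)$, since the
polynomial $u_1^2$ is negative for large $t$. So no nonzero member of $H_r$ vanishes
on the curve. As $\bu$ is analytic at $0$, each $H_{r-2m}$ has a basis $(p_{mi})_i$
with
\[
p_{mi}(\bu(t))=t^{e_{mi}}(1+o(1)),
\]
where the integers $e_{mi}\ge0$ are distinct for fixed $m$.

Fix an integer $M$ larger than all $e_{mi}$. For a real unit vector $\bxi(t)$, put
\[
\z(t)\coloneqq\sqrt{1-t^{2M}}\,\bu(t)+\ii t^M\bxi(t)\in\Sp.
\]
Since $\z(t)=\bu(t)+O(t^M)$, we have
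\begin{equation}\label{eq:w}
p_{mi}(\z(t))=t^{e_{mi}}(1+o(1)),\qquad
w(\z(t))=-2t^{2M}+2\ii t^M\sqrt{1-t^{2M}}\,\bu(t)^\intercal\bxi(t).
\end{equation}

Suppose first that two indices, say $1$ and $2$, lie in the same subset. Take
$\bxi=(-u_2,u_1,0,\ldots,0)/(u_1^2+u_2^2)^{1/2}$. The other coordinates of $\z(t)$
are real, so its $G$-orbit is $\{\z(t),\overline{\z(t)}\}$. Also
$\bu^\intercal\bxi=0$. By \eqref{eq:w}, at both points of the orbit,
\[
w^mp_{mi}=(-2)^m\,t^{2Mm+e_{mi}}(1+o(1)).
\]
These $N$ exponents are distinct, and Proposition~\ref{prop:curve}(ii) gives
$\kappa\ge N$.

For an arbitrary partition, take $\bxi=(1,0,\ldots,0)$. The orbit is again
$\{\z(t),\overline{\z(t)}\}$, and at its two points
\[
w^mp_{mi}=(\pm2\ii)^m\,t^{Mm+e_{mi}}(1+o(1)).
\]
The exponents are distinct, so Proposition~\ref{prop:curve}(i) gives $\ktot\ge N$.
Part (ii) applies to the terms with $m$ even and gives
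$\kappa\ge\sum_{m\text{ even}}\dim H_{r-2m}$. This sum is at least $N/2$, because
$\dim H_d$ increases with $d$. It is also at least
$\dim H_r=N-\binom{n+r-2}{n}$.
\end{proof}

For $n=1$ the sphere is the torus, which is treated in the next section. When all
variables are conjugated separately, Theorem~\ref{thm:sphere} leaves room for a
factor of two. The next lemma allows us to remove it asymptotically.

\begin{lemma}\label{lem:fibre}
Let $R>0$ and let $K\subseteq\R_r[z_1,z_2]$ be a subspace. Suppose that at every
point of a nonempty open subset of $\{|z_1|^2+|z_2|^2=R\}$, the vectors
\[
\big(q(z_1,z_2),\ q(z_1,\overline z_2),\ q(\overline z_1,z_2),\
q(\overline z_1,\overline z_2)\big),\qquad q\in K,
\]
do not span $\C^4$. Then $\dim K\le12(r+1)$.
\end{lemma}
\begin{proof}
Write $v_i$ for $\overline z_i$. The open subset is Zariski dense in the
irreducible complex quadric $z_1v_1+z_2v_2=R$. The function field of the quadric is
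$\C(z_1,v_1,z_2)$, with $v_2=(R-z_1v_1)/z_2$. The minors of size four of the above
vectors vanish in this field. So it contains elements $\lambda_1,\ldots,\lambda_4$,
not all zero, with
\begin{equation}\label{eq:relation}
\lambda_1q(z_1,z_2)+\lambda_2q(z_1,v_2)+\lambda_3q(v_1,z_2)+\lambda_4q(v_1,v_2)=0
\qquad\text{for all }q\in K.
\end{equation}
For a nonzero rational function, let $\deg\in\Z^3$ be the lexicographic leading
exponent of its numerator minus that of its denominator. This degree is additive on
products, and functions of distinct degrees are linearly independent over $\C$. We
have $\deg v_2=(1,1,-1)$.

Consider only indices $i$ with $\lambda_i\ne0$. For $q=\z^\be$, the $i$th term on the
left of \eqref{eq:relation} has degree $\deg\lambda_i+L_i\be$, where
\begin{align*}
L_1\be&=(\beta_1,0,\beta_2),&L_2\be&=(\beta_1+\beta_2,\beta_2,-\beta_2),\\
L_3\be&=(0,\beta_1,\beta_2),&L_4\be&=(\beta_2,\beta_1+\beta_2,-\beta_2).
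\end{align*}
The maps $L_i$ are injective, and no two of the planes
$\Pi_i\coloneqq\deg\lambda_i+L_i\R^2$ are parallel. Call $\be\in\N^2_r$ exceptional if
$\deg\lambda_i+L_i\be\in\Pi_l$ for some $i\ne l$. The exceptional points lie on at
most twelve lines, so there are at most $12(r+1)$ of them. All the terms arising
from the other monomials have distinct degrees. Hence no nonzero combination of
those monomials satisfies \eqref{eq:relation}, and the bound follows.
\end{proof}

\begin{theorem}\label{thm:sphere2}
Let $X=\Sp$ and $n\ge7$. For every partition, $\kappa\ge(1-12n^2/r)N$.
\end{theorem}
\begin{proof}
We may assume that all subsets are singletons and that $r\ge3$. Let
\[
X'\coloneqq\{(z_1,z_2,\x)\in\Sp:\x\in\R^{n-2}\},\qquad
\Phi_\z q\coloneqq\big(q(z_1,z_2,\x),\,q(z_1,\overline z_2,\x)\big).
\]
Then $F_q=\|\Phi_\z q\|^2/2$ on $X'$.

Since $n-2\ge5$, four general forms of degree $r-2$ define a smooth irreducible
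variety of positive dimension in $\mathbb P^{n-2}$, and they generate its ideal
\cite[Theorem~II.8.18 and Exercise~II.8.4]{Hartshorne}. For real polynomials
$f_1,\ldots,f_4$ in $\x$ of degree at most $r-2$, it is a nonempty open condition to
have a common zero $\x_0$ in the open unit ball at which the Jacobian has rank four.
So we can choose such polynomials with general homogenizations. Their real zeros
near $\x_0$ form a manifold $Y$, and every nonempty open subset of $Y$ is Zariski
dense in the variety. Consequently,
\begin{equation}\label{eq:Y}
\text{no nonzero polynomial of degree $<r-2$ vanishes on a nonempty open subset of }Y.
\end{equation}

Put $p_0\coloneqq f_1+z_1f_2+z_2f_3+z_1z_2f_4\in\R_r[\z]$. If $z_1,z_2\notin\R$, then
$\Phi_\z p_0$ is the image of $(f_1(\x),\ldots,f_4(\x))$ under an invertible real
linear map $\R^4\to\C^2$ depending analytically on $z_1,z_2$. Moreover, the
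projection of $X'$ to $\x$ is a submersion over the open unit ball. So
Proposition~\ref{prop:linear} applies at any point of $X'$ over $\x_0$ with
$z_1,z_2\notin\R$. Let $K$ be the resulting subspace. After shrinking $Y$, the set
$Z$ contains a nonempty open subset of the fibre $|z_1|^2+|z_2|^2=1-\|\x\|^2$ over
every $\x\in Y$. By Lemma~\ref{lem:fibre}, each space
$K_\x\coloneqq\{q(\cdot,\cdot,\x):q\in K\}$, $\x\in Y$, has dimension at most
$12(r+1)$.

Write $q=\sum_{\be\in\N_r^2}q_\be(\x)z_1^{\beta_1}z_2^{\beta_2}$. Choose $\x_1\in Y$
at which $\dim K_\x$ is largest. Choose a set $E$ of $\dim K_{\x_1}$ exponents such
that the coefficients indexed by $E$ determine the members of $K_{\x_1}$. By
maximality and the lower semicontinuity of rank, they also determine the members of
$K_\x$ for $\x\in Y$ near $\x_1$.

Suppose that $q\in K$ and $q_\be=0$ for all $\be\in E$. Then all $q_\be$ vanish on $Y$
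near $\x_1$, and \eqref{eq:Y} gives $q_\be=0$ for $|\be|\ge3$. A member of $K$ is thus
determined by at most $|E|+6$ of the polynomials $q_\be$. It follows that
\[
N-\kappa=\dim K\le(12r+18)\binom{n+r-2}{r}
=\frac{(12r+18)\,n(n-1)}{(n+r)(n+r-1)}\,N\le\frac{12n^2}{r}\,N.\qedhere
\]
\end{proof}

\section{Block sizes on the torus}
On the torus, multiplying $p$ by a monomial does not change $|p|$. We may
therefore translate the exponents before applying the usual symmetry reduction
\cite{GP,Riener}. For $\ell=1$, this is the splitting into cosine and sine parts
familiar from signal processing \cite{Dumitrescu}. Let $G$ act on $\R^n$ by changing
the signs of the coordinates that it conjugates.

\begin{proposition}\label{prop:fold}
Let $X=\T^n$ and $\bc\in\Z^n$. Some admissible cone has a formulation with $2^\ell$
blocks, each of size at most the number of $G$-orbits that meet $\N^n_r-\bc/2$. In
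particular, if $\{1\},\ldots,\{j\}$ belong to the partition, then for every integer
$b\ge1$,
\begin{equation}\label{eq:fold}
\kappa\le\#\{\al\in\N^n_r:\alpha_i\notin[b,2b)\text{ for }i\in[j]\}.
\end{equation}
\end{proposition}
\begin{proof}
Write $z_i=e^{\ii\phi_i}$ with $\phi\in\R^n$, and put
$\psi_{l,\al}\coloneqq\sum_{i\in I_l}(\alpha_i-c_i/2)\phi_i$. For $S\subseteq[\ell]$,
let $W_S$ be the real span of the functions
\[
w_{S,\al}\coloneqq\prod_{l\in S}\sin\psi_{l,\al}\prod_{l\notin S}\cos\psi_{l,\al},
\qquad\al\in\N^n_r.
\]
Up to sign, $w_{S,\al}$ depends only on $S$ and on the orbit of $\al-\bc/2$. If $g$
acts on the subsets by the signs $\sigma_1,\ldots,\sigma_\ell$ and
$p=\sum_\al p_\al\z^\al$, then
\[
|p(g\z)|=\Big|\sum_{S}\ii^{|S|}\Big(\prod_{l\in S}\sigma_l\Big)
\sum_\al p_\al w_{S,\al}\Big|.
\]
Averaging the square over the signs gives
$F_p=\sum_S(\sum_\al p_\al w_{S,\al})^2$. Let $C$ consist of those $f\in V_r$ that, as
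functions of $\phi$, are sums of squares of members of $\bigcup_SW_S$. This cone is
admissible. It is described by one Gram matrix of size $\dim W_S$ for each $S$ and
finitely many linear equations.

For \eqref{eq:fold}, take $c_i=2b-1$ for $i\in[j]$. Replacing an entry
$\alpha_i\in[b,2b)$ by $2b-1-\alpha_i\in[0,b)$ preserves the orbit and lowers $|\al|$.
\end{proof}

\begin{theorem}\label{thm:torus}
Let $X=\T^n$. For every partition, $\ktot=N$ and
$\kappa\ge\binom{n+\lfloor r/2\rfloor}{n}\ge2^{-n}N$. If all subsets are singletons,
then:
\begin{enumerate}
\item[\rm(i)] $\kappa\le\sqrt{8n}\,(7/9)^nN$ whenever $r\ge n$;
\item[\rm(ii)] $\kappa=(1+o(1))\,n^{r/2}/(r/2)!$ for fixed even $r$ and $n\to\infty$.
\end{enumerate}
Both upper bounds are attained with $2^n$ blocks.
\end{theorem}
\begin{proof}
Let $d_i\coloneqq(r+1)^{i-1}$ and
$z_i(t)\coloneqq(1+\ii t^{d_i})/(1-\ii t^{d_i})$. At every point of the orbit of
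$\z(t)$, we have $z_i-1=\pm2\ii t^{d_i}(1+o(1))$. The polynomials
$\prod_i(z_i-1)^{\alpha_i}$, $\al\in\N^n_r$, therefore vanish to the distinct orders
$\sum_id_i\alpha_i$. Proposition~\ref{prop:curve}(i) gives $\ktot\ge N$. Part (ii)
applies to the $\binom{n+\lfloor r/2\rfloor}{n}$ exponents whose entries are all even.
These form a largest class among the $2^n$ parity classes in $\N^n_r$, which proves
the lower bounds.

For (i), let $t\coloneqq r/(n+r)\ge1/2$. Weighting each exponent counted in
\eqref{eq:fold} by $t^{|\al|-r}\ge1$, we obtain
\[
\kappa\le t^{-r}(1-t)^{-n}(1-t^b+t^{2b})^n.
\]
The least $b$ with $t^b\le2/3$ satisfies $t^b\ge1/3$, and so $1-t^b+t^{2b}\le7/9$. It
remains to use the estimate $\binom{n+r}{r}t^r(1-t)^n\ge\sqrt{(n+r)/(8nr)}$ from
\cite[Chapter~10, Lemma~7]{MS}.

For (ii), take $b=1$. An exponent with no entry equal to $1$ has at most $r/2$ nonzero
entries, with equality only if they all equal $2$. So
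$\kappa\le\binom{n}{r/2}+O(n^{r/2-1})$, which matches the lower bound.
\end{proof}

We next determine the asymptotic saving due to each separately conjugated
variable. Fix $j\ge0$, and let the partition consist of $\{1\},\ldots,\{j\}$ and one
subset of size $m\coloneqq n-j\ge2^{j+2}$. Denote the variables of this subset by
$\y=(y_1,\ldots,y_m)$. Assume $d\coloneqq r-j\ge1$, and consider the subtorus
\[
H\coloneqq\{\y\in\T^m:y_{2l}=y_{2l-1}^d\text{ for }l\in[2^{j+1}]\}.
\]
For $0\le i\le j$, let $G_i$ be generated by the conjugations of $z_1,\ldots,z_i$ and
of $\y$. An \emph{operator of level $i$} is a map
\[
Tq=\sum_{g\in G_i}\lambda_g\cdot(q\circ g)|_{\T^i\times H},
\qquad q\in\C[z_1,\ldots,z_i,\y],
\]
where the $\lambda_g$ are Laurent polynomials on $\T^i\times H$, not all zero. Let
$\rho_i(s)$ be the least rank of such an operator on the polynomials of degree at
most $s$. Finally, put
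\[
\eps_m\coloneqq2^{j+1-m}+m!\,(2/m)^m,\qquad
\mu_l\coloneqq\min_{x\ge0}\big(1-(1-x)_+^l+(1-2x)_+^l\big).
\]

\begin{lemma}\label{lem:rank}
Suppose that $\eps_m\le1$. For $0\le i\le j$ and $0\le s\le r$,
\[
\rho_i(s)\ge(1-\eps_m)\,\mu_{m+1}\cdots\mu_{m+i}\,\frac{s^{m+i}}{(m+i)!}-O(r^{m+i-1}),
\]
where the implied constant depends only on $n$ and $j$.
\end{lemma}
\begin{proof}
Let $i=0$, so that $T\y^\be=\lambda_+\y^\be+\lambda_-\y^{-\be}$. The character group
$\Gamma$ of $H$ is a free abelian quotient of $\Z^m$, and we order it
lexicographically. Call the indices $2l-1$, $l\in[2^{j+1}]$, marked. Two vectors in
$\Z^m$ with marked entries in $[0,d)$ have the same image in $\Gamma$ only if they are
equal. Let $E$ be the set of $\be\in\N^m_s$ whose marked entries are less than $d/2$.
Since $s-d/2\le(s+j)/2$,
\[
|E|\ge(1-2^{j+1-m})\,s^m/m!-O(r^{m-1}).
\]
If one of $\lambda_\pm$ is zero, the functions $T\y^\be$, $\be\in E$, are linearly
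independent. Otherwise, let $c_\pm\in\Gamma$ be the leading exponents of
$\lambda_\pm$. All pairs $\be,\be'\in E$, equal or not, with $\be+\be'=c_--c_+$ in
$\Gamma$ have the same sum $\ga\in\N^m_{2s}$. If there is such a pair, delete from $E$
all $\be$ with $\be\le\ga$ entrywise. This removes at most
$\prod_l(\gamma_l+1)\le(1+2s/m)^m$ elements. For each remaining $\be$, the leading
exponent of $T\y^\be$ is $\max\{c_++\be,\,c_--\be\}$, and these exponents are distinct.
The case $i=0$ follows.

Now let $T$ have level $i\ge1$. For $q$ independent of $z_i$, write
\[
T(z_i^aq)=z_i^aT^+q+z_i^{-a}T^-q,
\]
where $T^+$ collects the terms in which $g$ fixes $z_i$, and $T^-$ collects the others.
Suppose first that both parts have a nonzero coefficient. Let $c_\pm$ be the highest
power of $z_i$ in the coefficients of $T^\pm$. The coefficient of $z_i^{c_\pm}$ in
$T^\pm$ is an operator $T_0^\pm$ of level $i-1$. Put $c\coloneqq(c_--c_+)_+$ and
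\[
E'\coloneqq\{0,\ldots,s\}\setminus[c/2,c].
\]
No two members of $E'$, equal or not, have sum $c_--c_+$. Hence the numbers
$e_a\coloneqq\max\{c_++a,\,c_--a\}$, $a\in E'$, are distinct. Moreover, $T(z_i^aq)$
equals $z_i^{e_a}T_0^+q$ or $z_i^{e_a}T_0^-q$, according to $a$, plus terms of lower
degree in $z_i$. This block triangular structure shows that the rank of $T$ on the
polynomials of degree at most $s$ is at least
\begin{equation}\label{eq:recursion}
\sum_{a\in E'}\rho_{i-1}(s-a).
\end{equation}
If only one of $T^\pm$ has a nonzero coefficient, the same argument applies with
no $a$ omitted, so \eqref{eq:recursion} is a lower bound with $c=0$. For $l=m+i$,
comparison with an integral gives
\[
\sum_{a\in E'}\frac{(s-a)^{l-1}}{(l-1)!}
=\frac{s^l-(s-c/2)_+^l+(s-c)_+^l}{l!}+O(r^{l-1})
\ge\mu_l\frac{s^l}{l!}-O(r^{l-1}),
\]
uniformly in $c$. Inserting the induction hypothesis in \eqref{eq:recursion}
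completes the proof.
\end{proof}

\begin{theorem}\label{thm:34}
Fix $j\ge0$. Let $X=\T^n$, with the partition $\{1\},\ldots,\{j\},\{j+1,\ldots,n\}$.
Then
\[
\lim_{n\to\infty}\liminf_{r\to\infty}\frac\kappa N
=\lim_{n\to\infty}\limsup_{r\to\infty}\frac\kappa N=\Big(\frac34\Big)^j.
\]
\end{theorem}
\begin{proof}
Take $b=\lceil r\ln2/n\rceil$ in \eqref{eq:fold}. As $r\to\infty$, the right side
divided by $N$ tends to the probability that $nx_i\notin[\ln2,2\ln2)$ for all
$i\in[j]$, where $\x$ is uniform in the simplex $\{\x\in\R^n_{\ge0}:\sum_ix_i\le1\}$. As
$n\to\infty$, the variables $nx_1,\ldots,nx_j$ converge in distribution to independent
standard exponential variables. The probability thus tends to
$(1-\frac12+\frac14)^j=(3/4)^j$.

For the lower bound, let $n$ be so large that $m\ge2^{j+2}$ and $\eps_m\le1$. Let
$G'$ be generated by the conjugations of $z_1,\ldots,z_j$. Put $X'=\T^n$ and
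$\Phi_\z q=(q(g\z))_{g\in G'}$. Since $|q(\overline\z)|=|q(\z)|$, we have
$F_q=2^{-j}\|\Phi_\z q\|^2$. Split $[2^{j+1}]$ into pairs $\{l_S,l'_S\}$ indexed by the
sets $S\subseteq[j]$, and define
\[
f_S\coloneqq\sum_{l\in\{l_S,l_S'\}}(y_{2l}-y_{2l-1}^d),\qquad
p_0\coloneqq\sum_{S\subseteq[j]}f_S(\y)\prod_{i\in S}z_i\in\R_r[\z].
\]
Choose $\z_0\in\T^j\times H$ at which $z_1,\ldots,z_j$ and all the ratios
$y_{2l_S}/y_{2l'_S}$ are nonreal. Near $\z_0$, the vector $\Phi_\z p_0$ is the image of
$(f_S(\y))_S$ under the invertible matrix
$\bigotimes_{i\in[j]}\left[\begin{smallmatrix}1&z_i\\1&\overline z_i\end{smallmatrix}\right]$.
The derivatives of $f_S$ with respect to the arguments of $y_{2l_S}$ and $y_{2l'_S}$
are $\ii y_{2l_S}$ and $\ii y_{2l'_S}$, which span $\C$ over $\R$. Different $f_S$
involve different variables. Hence $\z\mapsto\Phi_\z p_0$ is a submersion at $\z_0$.
Its zero set contains $\T^j\times H$ and has the same dimension near $\z_0$, so the two
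coincide there.

Let $K$ be given by Proposition~\ref{prop:linear}. The minors of size $|G|$ of the
vectors $(q\circ g)_{g\in G}$, $q\in K$, are Laurent polynomials on the connected torus
$\T^j\times H$. They vanish on an open subset, and hence identically. Solving the
linear system over the field of fractions and clearing denominators, we obtain an
operator of level $j$ that annihilates $K$. It also annihilates the complex span of
$K$, which has codimension $\kappa$. Thus $\kappa\ge\rho_j(r)$, and
Lemma~\ref{lem:rank} gives
\[
\liminf_{r\to\infty}\frac\kappa N\ge(1-\eps_m)\,\mu_{m+1}\cdots\mu_{m+j}.
\]
By Stirling's formula, $\eps_m\to0$ as $m\to\infty$. Since $(1-x/l)_+^l\to e^{-x}$
uniformly on $x\ge0$, we also have $\mu_l\to\min_{x\ge0}(1-e^{-x}+e^{-2x})=3/4$.
\end{proof}

\section{Conclusions}
We have bounded the block sizes of all valid formulations that certify every
polynomial certified by the symmetry-adapted real moment-HSOS relaxation. On the
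sphere with $n\ge2$, the block size of \cite{WM} is optimal in this class. Partial
conjugations can improve the bound there, but they do not reduce the block as long
as two variables are conjugated jointly. On the torus they can reduce the largest
block, though never the sum of the block sizes.

When all variables are conjugated separately, we have not determined the exact
value of $\kappa$ on the sphere, nor its asymptotics for $2\le n\le6$. On the torus
with $r\ge n$, our bounds place the base of the exponential saving between $1/2$ and
$7/9$. Proposition~\ref{prop:linear} does not apply to the whole torus in that case,
since it would require $|G|\le n$. Objectives of fixed degree at growing relaxation
order also remain to be studied (Remark~\ref{rem:scope}). We close with a small case
that shows the difference between the two sets.

\begin{example}
Let $r=2$ and $n\ge2$, and let all variables be conjugated separately, so that
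$N=\binom{n+2}{2}$. On the sphere, Theorem~\ref{thm:sphere} gives $\kappa\ge N-1$. On
the torus, \eqref{eq:fold} with $b=1$ and Theorem~\ref{thm:torus} give $\kappa=n+1$. For
$n=6$, the sphere thus requires a block of size at least $27$, while on the torus the
optimal size is $7$, attained with $64$ blocks.
\end{example}

\end{document}
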